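# Gradient-based iterative solutions with matrix convergence factors for general matrix equations

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper replaces the scalar convergence factor of the gradient-based iterative algorithm by two matrices, for uniquely solvable linear matrix equations with $\tau$ terms in $X$ or $X^{\mathrm T}$. The matrices are determined by the decomposition of the equation into subsystems. We prove that some decomposition gives a condition number at most $\tau^2\kappa_*$. Here $\kappa_*$ is the least condition number that a Kronecker product preconditioner can give the normal equations, except that the terms in $X$ and in $X^{\mathrm T}$ are measured separately when both occur. In exact arithmetic, a deterministic algorithm that adjusts the decomposition reduces the residual by a factor $\varepsilon$ in $O(\tau\sqrt{\kappa_*}\,[\ln(1/\varepsilon)+\tau^{3/2}\ln^3(33\tau^2\kappa_*)])$ iterations. It needs no estimate of $\kappa_*$, and the iteration bound does not depend on the matrix sizes.**

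## I. Introduction

Many problems of systems and control lead to the matrix equation
$$AX+X^{\mathrm T}B=F \tag{1}$$
or to its general form
$$\sum_{i=1}^pA_iXB_i+\sum_{i=1}^qC_iX^{\mathrm T}D_i=F, \tag{2}$$
with unknown $X\in\mathbb R^{m\times n}$. Denote the two sums by $L_1X$ and $L_2X$, and put $L=L_1+L_2$, $\Phi=L^*L$ and $\tau=p+q$, where $L^*$ is the adjoint for the trace inner product. We assume throughout that $L$ is injective.

Xie, Yang, Ding and Ding [1] applied the hierarchical identification principle of Ding and Chen [2] to (2). Their Theorem 2 states that, if (2) has a unique solution, the gradient-based iterative (GI) algorithm
$$X(k)=X(k-1)+\frac{\mu}{\tau}L^*[F-LX(k-1)] \tag{3}$$
converges to it from every initial value, provided that
$$0<\mu<\mu_0:=2\Big(\sum_i\|A_i\|_2^2\|B_i\|_2^2+\sum_i\|C_i\|_2^2\|D_i\|_2^2\Big)^{-1}.$$
They left the best choice of the convergence factor open.

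Later work has optimized this scalar. For example, Zhou, Lam and Duan found the exact convergence interval and the best constant factor [3]; Boonruangkan and Chansangiam treated equations with transposes [4]; Kittisopaporn and Chansangiam chose a new factor at each step [5]. The resulting iteration bounds are of order $\operatorname{cond}[\Phi]\ln(1/\varepsilon)$, and conjugate gradient methods such as LSQR [6] lower this to $\sqrt{\operatorname{cond}[\Phi]}\ln(1/\varepsilon)$.

Further gains come from preconditioning. Matrix factors already occur in the least-squares iterations of Ding and Chen [7]. Van Loan and Pitsianis introduced the nearest Kronecker product [8], and Voet developed it and approximate inverses for multiterm equations [9]. These Kronecker approximations minimize a Frobenius error rather than the condition number. Doğan, Ergür and Tsigaridas proved that optimal structured preconditioning is geodesically convex and gave algorithms for the Frobenius condition number [10]; Li studied affine-invariant projection onto Kronecker products [11]. For diagonal preconditioners, van der Sluis showed that a simple scaling is optimal up to the number of nonzeros per row [12]. Jambulapati et al. computed nearly optimal diagonal scalings at a cost growing with the power $3/2$ of the optimal condition number, and asked whether the power $1/2$ is attainable [13].

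This paper proves a Kronecker counterpart of van der Sluis's theorem and uses it to attain the power $1/2$ for matrix equations. Let $\kappa_*$ be the least $\kappa$ for which there are positive definite $P$ and $Q$ with
$$\|L_1Y\|^2+\|L_2Y\|^2\le\operatorname{tr}[Y^{\mathrm T}PYQ]\le\kappa\|LY\|^2\quad\text{for all }Y. \tag{4}$$
If $p=0$ or $q=0$, then $\kappa_*$ is exactly the least condition number of $\Phi$ after preconditioning by a map $Y\mapsto PYQ$. If both kinds of terms occur, (4) takes no advantage of cancellation between the two sums. The contributions are the following.

- Some decomposition of (2) into $\tau$ subsystems yields explicit matrix factors with condition number at most $\tau^2\kappa_*$ (Theorem 2). The search over $P$ and $Q$ thus reduces to a search over one $\tau\times\tau$ matrix.
- For fixed $\tau$, a deterministic algorithm needs $O(\sqrt{\kappa_*}\,[\ln(1/\varepsilon)+\ln^3(4\kappa_*)])$ iterations in exact arithmetic, including those spent on that search (Theorem 3). Its initialization solves at most $1+2.5\tau\ln m$ eigenvalue problems of order $m$.

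We know of no earlier bound of this kind for (2). The number $\kappa_*$ never exceeds the quantity that governs (3) with $\mu<\mu_0$, and it can stay bounded while $\operatorname{cond}[\Phi]\to\infty$. Under strong cancellation between the two sums, however, it can exceed $\operatorname{cond}[\Phi]$.

Section II introduces the matrix factor for (1), and Section III treats (2). Section IV works out three examples, and Section V concludes.

## II. The Equation $AX+X^{\mathrm T}B=F$

We begin with notation used for both equations. Write $\langle Y,Z\rangle=\operatorname{tr}[Y^{\mathrm T}Z]$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ are the Frobenius and spectral norms, and $\preceq$ is the positive semidefinite order.

From now on $X$ is the least-squares solution, which is the unique solution whenever the equation is consistent. The error is $\tilde X(k)=X(k)-X$. For a consistent equation, $\|L\tilde X(k)\|$ is the norm of the residual.

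Put $\Psi=L_1^*L_1+L_2^*L_2$. Then $\Phi\preceq2\Psi$, so $\kappa_*\ge1/2$. The minimum defining $\kappa_*$ is attained: for bounded $\kappa$ and $\operatorname{tr}Q=1$, (4) confines $P$ and $Q$ to compact sets of positive definite matrices. Fix a minimizing pair $P_*,Q_*$ with $\operatorname{tr}Q_*=1$, and let $M_*Y=P_*YQ_*$. Thus
$$\Psi\preceq M_*\preceq\kappa_*\Phi. \tag{5}$$

For (1), algorithm (3) divides the gradient by a multiple of the number $\|A\|_2^2+\|B\|_2^2$. Using the matrix $A^{\mathrm T}A+BB^{\mathrm T}$ in its place gives
$$\begin{aligned}R(k)&=F-AX(k)-X^{\mathrm T}(k)B,\\ X(k+1)&=X(k)+\mu(A^{\mathrm T}A+BB^{\mathrm T})^{-1}[A^{\mathrm T}R(k)+BR^{\mathrm T}(k)].\end{aligned} \tag{6}$$

*Theorem 1:* If $L$ is injective and $0<\mu<1$, then for any initial value the iterates of (6) satisfy
$$\|L\tilde X(k)\|\le\max\{1-\mu/\kappa_*,\ 2\mu-1\}^k\,\|L\tilde X(0)\|.$$

The short proof follows that of Theorem 2. Equation (1) is easy because $\Psi$ is itself a Kronecker product. For (2) this is no longer true in general, and the decomposition has to be chosen.

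## III. The General Matrix Equation

Put $A_{p+i}=D_i^{\mathrm T}$ and $B_{p+i}=C_i^{\mathrm T}$. Then
$$L_1Y=\sum_{i\le p}A_iYB_i,\qquad (L_2Y)^{\mathrm T}=\sum_{i>p}A_iYB_i.$$
Write $i\sim j$ if $i$ and $j$ belong to the same sum. We assume that the $A_i$ within each sum are linearly independent; otherwise terms can be merged, which lowers $\tau$. All $\tau\times\tau$ matrices below are block diagonal with blocks of orders $p$ and $q$, and sums involving their entries run over $i\sim j$.

For nonsingular $\Theta\in\mathbb R^{\tau\times\tau}$, the replacement
$$A_i\leftarrow\sum_j\Theta_{ij}A_j,\qquad B_i\leftarrow\sum_j(\Theta^{-\mathrm T})_{ij}B_j \tag{7}$$
leaves $L_1$ and $L_2$ unchanged. We call the result another *decomposition*. Such replacements are familiar from Haagerup's estimate for the norm of an elementary operator; see [14].

To a decomposition we attach the convergence factors $P^{-1}$ and $Q^{-1}$, where
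$$P=\sum_{i=1}^\tau A_i^{\mathrm T}A_i,\qquad Q=\sum_{i=1}^\tau B_iB_i^{\mathrm T},\qquad MY=PYQ,\qquad\|Y\|_M^2=\langle Y,MY\rangle.$$
After (7), with $G=\Theta^{\mathrm T}\Theta$, the matrices $P$ and $Q$ become
$$P(G)=\sum_{i\sim j}G_{ij}A_i^{\mathrm T}A_j,\qquad Q(G)=\sum_{i\sim j}(G^{-1})_{ij}B_iB_j^{\mathrm T}.$$
Denote the corresponding operator by $M(G)$. Since $P(G)$ is linear and monotone in $G$, and $Q(G)$ is so in $G^{-1}$, every symmetric $H$ satisfies
$$e^{-2\|H\|_2}M\preceq M(e^H)\preceq e^{2\|H\|_2}M. \tag{8}$$

*Lemma 1:* Every decomposition satisfies $\Phi\preceq\tau M$. In particular, $P$ and $Q$ are positive definite.

*Proof* The Cauchy–Schwarz inequality gives
$$\|LY\|^2\le\tau\sum_i\|A_iYB_i\|^2\le\tau\sum_{i=1}^\tau\sum_{j=1}^\tau\|A_iYB_j\|^2=\tau\|Y\|_M^2.$$
For the last claim, take $Y=xy^{\mathrm T}$ and use the injectivity of $L$. □

Define the search direction
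$$Z(Y)=P^{-1}L^*(F-LY)Q^{-1}=-M^{-1}\Phi(Y-X),$$
where $L^*R=\sum_{i\le p}A_i^{\mathrm T}RB_i^{\mathrm T}+\sum_{i\le q}D_iR^{\mathrm T}C_i$. The GI algorithm with matrix factors is
$$X(k)=X(k-1)+\mu Z(X(k-1)). \tag{9}$$

*Theorem 2:* Let $L$ be injective. For every decomposition, every initial value and $0<\mu<2/\tau$, algorithm (9) converges to $X$. Moreover, there is $G_*\succ0$ such that
$$\tau^{-1}\Phi\preceq M(G_*)\preceq\tau\kappa_*\Phi. \tag{10}$$
For the corresponding decomposition, $\operatorname{cond}[M^{-1}\Phi]\le\tau^2\kappa_*$.

*Proof* Each step multiplies the error by $I-\mu M^{-1}\Phi$. By Lemma 1, the eigenvalues of $M^{-1}\Phi$ lie in $(0,\tau]$, which proves convergence. Lemma 1 also gives the left inequality of (10).

For the right inequality we use the determinant maximization of Kiefer and Wolfowitz [15]. For an $m\times m$ matrix $W\succeq0$, define
$$\alpha(W)_{ij}=\operatorname{tr}[A_iWA_j^{\mathrm T}]\quad(i\sim j).$$
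This is a Gram matrix on each block. Hence $\alpha(W)\succeq0$, and linear independence gives $\alpha(W)\succ0$ for $W\succ0$. Also,
$$\operatorname{tr}[G\alpha(W)]=\operatorname{tr}[P(G)W]. \tag{11}$$

Let $W_*$ maximize $\det\alpha(W)$ on the compact convex set $\{W\succeq0:\operatorname{tr}[P_*W]=1\}$, and put $G_*=\alpha(W_*)^{-1}$. The derivative of $\ln\det\alpha$ at $W_*$ toward any point of the set is nonpositive. By homogeneity,
$$\operatorname{tr}[G_*\alpha(W)]\le\tau\operatorname{tr}[P_*W]\quad\text{for all }W\succeq0. \tag{12}$$
By (11), this says that $P(G_*)\preceq\tau P_*$.

Next write $W_*=\sum_ax_ax_a^{\mathrm T}$. For $y\in\mathbb R^n$, (5) gives
$$\begin{aligned}y^{\mathrm T}Q(G_*)y&=\sum_a\sum_{i\sim j}\langle A_ix_a,A_jx_a\rangle\langle B_i^{\mathrm T}y,B_j^{\mathrm T}y\rangle\\&=\sum_a\langle x_ay^{\mathrm T},\Psi(x_ay^{\mathrm T})\rangle\le\sum_a(x_a^{\mathrm T}P_*x_a)(y^{\mathrm T}Q_*y)=y^{\mathrm T}Q_*y.\end{aligned}$$
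Thus $Q(G_*)\preceq Q_*$, and $M(G_*)\preceq\tau M_*\preceq\tau\kappa_*\Phi$. □

*Proof of Theorem 1* For (1), $\Psi Y=(A^{\mathrm T}A+BB^{\mathrm T})Y$, so (6) multiplies the error by $I-\mu\Psi^{-1}\Phi$. This operator is self-adjoint for the inner product $\langle\cdot,\Phi\,\cdot\rangle$. Since $\Phi\preceq2\Psi$ and $\Psi\preceq\kappa_*\Phi$, its eigenvalues lie in $[1-2\mu,\,1-\mu/\kappa_*]$. □

The matrix $G_*$ depends on the unknown $P_*$. We therefore start from a computable decomposition and correct it whenever the iteration is slow.

For the starting decomposition we use an iteration of Khachiyan's type [16]. Put
$$P_0=\sum_{i\sim j}\langle B_i,B_j\rangle A_i^{\mathrm T}A_j,\qquad \Gamma=\alpha(P_0^{-1})/m.$$
While $\lambda_{\max}[P_0^{-1}P(\Gamma^{-1})]>4\tau$, take a corresponding eigenvector $x$ with $x^{\mathrm T}P_0x=1$ and set
$$\Gamma\leftarrow\Big(1-\frac1{2\tau}\Big)\Gamma+\frac1{2\tau}\alpha(xx^{\mathrm T}). \tag{13}$$
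Finally, apply (7) with $\Theta=\Gamma^{-1/2}$. We call the result the *initial decomposition*.

*Lemma 2:* Step (13) is executed at most $2.5\tau\ln m$ times. Relative to the initial decomposition, (10) holds with $G_*=e^{H_0}$, where $H_0$ is symmetric and $\|H_0\|_2\le\ln(8\tau\kappa_*)$.

*Proof* The number $x^{\mathrm T}P_0x$ is the sum of $\langle xy^{\mathrm T},\Psi(xy^{\mathrm T})\rangle$ over the coordinate vectors $y$ of $\mathbb R^n$. So $P_0$ is positive definite and independent of the decomposition. From (5), $\Phi\preceq2\Psi$ and $\operatorname{tr}Q_*=1$, we obtain
$$P_0\preceq P_*\preceq2\kappa_*P_0. \tag{14}$$

At all times $\Gamma=\alpha(W)$ with $W\succeq0$ and $\operatorname{tr}[P_0W]=1$. Hence $W\preceq P_0^{-1}$, and $\det\Gamma$ is at most $m^\tau$ times its starting value. By (11), $\operatorname{tr}[\Gamma^{-1}\alpha(xx^{\mathrm T})]>4\tau$ in (13). Since $\det(I+K)\ge1+\operatorname{tr}K$ for $K\succeq0$, each step multiplies $\det\Gamma$ by at least
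$$\Big(1-\frac1{2\tau}\Big)^\tau\Big(1+\frac{4\tau}{2\tau}\Big)\ge\frac32.$$
This proves the first claim.

Let $W_0$ be the last $W$. In the initial decomposition, $\alpha(W_0)=I$ and $P\preceq4\tau P_0$. Construct $W_*$ and $G_*$ in this decomposition as in Theorem 2. By (11), (12) and (14),
$$\operatorname{tr}G_*^{-1}=\operatorname{tr}[PW_*]\le4\tau,\qquad \operatorname{tr}G_*=\operatorname{tr}[G_*\alpha(W_0)]\le\tau\operatorname{tr}[P_*W_0]\le2\tau\kappa_*.$$
Both bounds are at most $8\tau\kappa_*$, because $\kappa_*\ge1/2$. □

We accelerate (9) by the classical $\nu$-method with $\nu=1/2$; see [17]. A *cycle of length $\ell$* starts from the current iterate $Y_0=Y_{-1}$, keeps the decomposition fixed, and computes
$$Y_{j+1}=Y_j+\frac{2j-1}{2j+3}(Y_j-Y_{j-1})+\frac{4(2j+1)}{\tau(2j+3)}Z(Y_j),\quad 0\le j<\ell. \tag{15}$$
The cycle *succeeds* if $\|Z(Y_\ell)\|_M\le\frac12\|Z(Y_0)\|_M$, and *fails* otherwise.

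*Lemma 3:* For $0\le j\le\ell$,
$$\|L(Y_j-X)\|\le\|L(Y_0-X)\|,\qquad\|Z(Y_j)\|_M\le\|Z(Y_0)\|_M.$$
If the cycle fails, then $Z=Z(Y_\ell)$ is nonzero and $\|Z\|_M^2\ge(\ell^2/\tau)\|LZ\|^2$.

*Proof* The operator $N=M^{-1}\Phi/\tau$ is self-adjoint for the $M$-inner product and has spectrum in $(0,1]$. Also, $\|LY\|^2=\tau\langle Y,NY\rangle_M$. Define polynomials $\pi_j$ by
$$\pi_j(\sin^2\theta)=\frac{\sin(2j+1)\theta}{(2j+1)\sin\theta}.$$
They satisfy $\pi_{-1}=\pi_0=1$ and
$$(2j+3)\pi_{j+1}(\lambda)=(2-4\lambda)(2j+1)\pi_j(\lambda)-(2j-1)\pi_{j-1}(\lambda).$$
Comparison with (15) gives $Y_j-X=\pi_j(N)(Y_0-X)$ and $Z(Y_j)=\pi_j(N)Z(Y_0)$. The first two claims follow from $|\pi_j|\le1$ on $[0,1]$.

On the same interval, $\lambda\pi_\ell^2(\lambda)\le(2\ell+1)^{-2}$. A failed cycle therefore has $Z\neq0$ and
$$\|LZ\|^2\le\frac{\tau\|Z(Y_0)\|_M^2}{(2\ell+1)^2}\le\frac{4\tau\|Z\|_M^2}{(2\ell+1)^2}\le\frac{\tau}{\ell^2}\|Z\|_M^2.\qquad\square$$

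A failed cycle thus supplies a direction in which $M$ is much larger than $\Phi$. From this $Z$, form the $\tau\times\tau$ matrices
$$U_{ij}=\frac{\langle A_iZQ,A_jZ\rangle}{\|Z\|_M^2},\qquad V_{ij}=\frac{\langle PZB_i,ZB_j\rangle}{\|Z\|_M^2}\quad(i\sim j),\qquad\Delta=U-V.$$
Both $U$ and $V$ are positive semidefinite with trace one, so $\|\Delta\|_2\le1$ and $\|\Delta\|^2\le2$. A *correction of size $\eta$* is the replacement (7) with $\Theta=e^{-\eta\Delta/2}$.

The next lemma is a geodesic subgradient estimate of the kind used by Zhang and Sra [18]. We prove it directly.

*Lemma 4:* Let $d\ge1$ and $\eta=1/(5d)$. Suppose that $H$ is symmetric, $\|H\|\le d$ and $M(e^H)\preceq\tau\kappa_*\Phi$. Suppose also that $Z\ne0$ and $\|Z\|_M^2\ge e\tau\kappa_*\|LZ\|^2$. After a correction of size $\eta$, the same operator $M(e^H)$ is represented in the new decomposition as $M(e^{H_+})$, with
$$\|H_+\|^2\le\|H\|^2-\eta.$$

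*Proof* We first show that $\operatorname{tr}[H\Delta]\le-1$. An orthogonal $\Theta$ in (7) preserves $P$ and $Q$, and conjugates $H$, $U$ and $V$ in the same way. So for this step we may take $H=\operatorname{diag}(h_1,\dots,h_\tau)$.

The numbers $w_{ij}=\|A_iZB_j\|^2/\|Z\|_M^2$, $1\le i,j\le\tau$, sum to one. Their row sums are $U_{ii}$ and their column sums are $V_{jj}$. By the hypotheses and Jensen's inequality,
$$e^{-1}\ge\frac{\langle Z,M(e^H)Z\rangle}{\|Z\|_M^2}=\sum_{i,j}w_{ij}e^{h_i-h_j}\ge e^{\operatorname{tr}[H\Delta]},$$
as claimed.

Now put $J=\eta\Delta$ and define
$$G(\xi)=e^{\xi J/2}e^He^{\xi J/2},\qquad H(\xi)=\ln G(\xi),\qquad\varphi(\xi)=\|H(\xi)\|^2,\quad0\le\xi\le1.$$
Since $\Theta^{\mathrm T}G(1)\Theta=e^H$, we may take $H_+=H(1)$. Bounding the norms of $G(\xi)$ and its inverse gives $\|H(\xi)\|_2\le d+\eta$.

Work in an orthonormal eigenbasis of $H(\xi)$, with eigenvalues $\gamma_i$, and put $u_{ij}=(\gamma_i-\gamma_j)/2$. We have $\dot G=(JG+GJ)/2$. The divided-difference formula for the derivative of the matrix logarithm gives
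$$\dot H_{ij}=J_{ij}\,u_{ij}\coth u_{ij},$$
where $u\coth u$ equals $1$ at $u=0$. Hence $\dot\varphi=2\operatorname{tr}[H(\xi)J]$. Since $u\coth u\le1+|u|$,
$$\ddot\varphi=2\sum_{i,j}J_{ij}^2\,u_{ij}\coth u_{ij}\le2(1+d+\eta)\|J\|^2\le4\eta^2(1+d+\eta).$$
Taylor's formula now yields
$$\varphi(1)\le\|H\|^2-2\eta+2\eta^2(1+d+\eta)\le\|H\|^2-\eta,$$
because $2\eta(1+d+\eta)\le22/25$. □

Combining these steps gives the **adaptive GI algorithm**. Choose any $X(0)$, compute the initial decomposition, and set $\ell=1$.

1. Begin a *stage*. Restore the initial decomposition, keep the current iterate, and set $t=0$, $d=\sqrt\tau\ln(3\ell^2)$ and $\eta=1/(5d)$.
2. Run a cycle (15) of length $\ell$. If it succeeds, repeat Step 2.
3. Otherwise make a correction of size $\eta$ using $Z(Y_\ell)$, and increase $t$ by one. If $t\le5d^3$, return to Step 2. If not, double $\ell$ and return to Step 1.

The matrices $Y_1,\dots,Y_\ell$ of the successive cycles form the sequence $X(1),X(2),\dots$.

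*Theorem 3:* Let $L$ be injective and $0<\varepsilon<1$. For any initial value, the adaptive GI algorithm in exact arithmetic satisfies
$$\|L\tilde X(k)\|\le\varepsilon\|L\tilde X(0)\|$$
for every
$$k\ge7\tau\sqrt{\kappa_*}\Big[\log_2\frac1\varepsilon+13\,\tau^{3/2}\ln^3(33\tau^2\kappa_*)\Big]. \tag{16}$$
In particular, $X(k)\to X$ and $\limsup_{k\to\infty}\|\tilde X(k)\|^{1/k}\le2^{-1/(7\tau\sqrt{\kappa_*})}$.

*Proof* Let $\ell_*$ be the least power of two with $\ell_*^2\ge e\tau^2\kappa_*$, and let $d_*=\sqrt\tau\ln(3\ell_*^2)$. Since $e\tau^2\kappa_*>1$,
$$\ell_*<2\tau\sqrt{e\kappa_*},\qquad1\le d_*\le\sqrt\tau\ln(33\tau^2\kappa_*). \tag{17}$$
Moreover $8\tau\kappa_*\le3\ell_*^2$, so Lemma 2 gives $\|H_0\|\le d_*$.

First, the stage with $\ell=\ell_*$ never ends if it is reached. By Lemma 3, each failed cycle in it produces a nonzero $Z$ with $\|Z\|_M^2\ge e\tau\kappa_*\|LZ\|^2$. Lemma 4 applies inductively, starting from $H_0$. After $t$ corrections it gives $0\le d_*^2-t\eta$, that is, $t\le5d_*^3$. Thus all stages have $\ell\le\ell_*$ and $d\le d_*$.

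Next we measure the progress within any one stage. Lemma 3 shows that no iterate has a larger value of $\|L\tilde X\|$ than the starting point of its cycle. For $g=\Phi\tilde X$, we have
$$\|Z\|_M^2=\langle g,M^{-1}g\rangle,\qquad\|L\tilde X\|^2=\langle g,\Phi^{-1}g\rangle. \tag{18}$$
By Lemma 1, the stage therefore begins with $\|Z\|_M\le\sqrt\tau\|L\tilde X(0)\|$.

No cycle increases $\|Z\|_M$, and each successful cycle at least halves it. By (8) and (18), a correction multiplies it by at most $e^\eta$. During every cycle, $t\eta\le d^2\le d_*^2$. At the end of the $\sigma$th successful cycle of the stage, we thus have
$$\|Z\|_M\le\sqrt\tau\,e^{d_*^2}2^{-\sigma}\|L\tilde X(0)\|.$$

By (8) and (10), the initial decomposition satisfies $M\preceq e^{2d_*}\tau\kappa_*\Phi$. Applying (8) to each correction shows that the current one satisfies
$$M\preceq e^{2d_*^2+2d_*}\tau\kappa_*\Phi.$$
Combining these estimates with (18) and $\tau\sqrt{\kappa_*}\le\ell_*\le e^{d_*}$ gives
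$$\|L\tilde X\|\le\tau\sqrt{\kappa_*}\,e^{2d_*^2+d_*}2^{-\sigma}\|L\tilde X(0)\|\le2^{6d_*^2-\sigma}\|L\tilde X(0)\|.$$

Finally, count the cycles up to the first one that ends with the required accuracy. Each stage contributes at most $\log_2(1/\varepsilon)+6d_*^2+1$ successful cycles and at most $5d_*^3+1$ failed ones. The values of $\ell$ in the different stages sum to less than $2\ell_*$. The total number of iterations is therefore less than
$$2\ell_*\,[\log_2(1/\varepsilon)+13d_*^3],$$
which is at most the right side of (16) by (17). All later iterates keep this accuracy by Lemma 3. The last assertions follow because $L$ is injective. □

We next compare costs and rates. One iteration takes $4\tau+2$ matrix products, against $4\tau$ for (3). Each cycle needs one further evaluation of $Z$. A correction takes $O(\tau)$ products, $O(\tau^2)$ matrix additions and inner products, a $\tau\times\tau$ exponential, and new factorizations of $P$ and $Q$. No matrix of order $mn$ is formed.

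For the comparison with [1], put $\kappa_0=2\tau/(\mu_0\lambda_{\min}[\Phi])$. With $\mu<\mu_0$, algorithm (3) multiplies its slowest error component by at least $1-2/\kappa_0$ per step. For large $\kappa_0$ it thus needs on the order of $\kappa_0\ln(1/\varepsilon)$ steps in the worst case. Since $\Psi\preceq(2\tau/\mu_0)I$, scalar matrices $P$ and $Q$ in (4) give $\kappa_*\le\kappa_0$.

If $pq=0$, then also $\kappa_*\le\operatorname{cond}[\Phi]$. In that case (16) matches the standard bound for conjugate gradients supplied in advance with an optimal Kronecker preconditioner, apart from a factor $O(\tau)$ and a term independent of $\varepsilon$.

## IV. Examples

The following examples are computed analytically.

**Example 1** Let $LX=Y+AYB+CY^{\mathrm T}D$, where $Y=K_1XK_2$ with nonsingular $K_1$ and $K_2$. Suppose that $\|A\|_2\|B\|_2\le1/4$ and $\|C\|_2\|D\|_2\le1/4$. Then
$$\tfrac12\|Y\|\le\|LX\|\le\tfrac32\|Y\|,\qquad\|L_1X\|^2+\|L_2X\|^2\le\tfrac{13}{8}\|Y\|^2.$$
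Hence $\kappa_*\le13/2$, whereas $\operatorname{cond}[\Phi]\ge(\operatorname{cond}[K_1]\operatorname{cond}[K_2])^2/9$.

The iteration bounds for the optimal scalar factor and for LSQR grow without limit with the condition numbers of $K_1$ and $K_2$. Bound (16) is $O(1+\ln(1/\varepsilon))$ for all sizes and all $K_1,K_2$, whichever decomposition is supplied.

**Example 2** Let $m=n=2$, $\Pi=\operatorname{diag}(1,0)$, $a>1$ and $LX=X+(a-1)\Pi X\Pi$. Then $\Phi$ multiplies $x_{11}$ by $a^2$ and fixes the other entries.

Testing (4) on the four matrix units gives
$$a^2\le(P_{11}Q_{11})(P_{22}Q_{22})=(P_{11}Q_{22})(P_{22}Q_{11})\le\kappa^2.$$
The choice $P=Q=\operatorname{diag}(a,1)$ attains $\kappa=a$, so $\kappa_*=a$.

The nearest Kronecker product to $L$ comes from the leading eigenvector $(1,\delta)$ of $\begin{bmatrix}a&1\\1&1\end{bmatrix}$, where $0<\delta\le1/(a-1)$. The singular values of the preconditioned $L$ belonging to $x_{22}$ and $x_{12}$ have ratio $1/\delta$. Comparing the same two entries for the other choices gives the lower bounds below.

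| Preconditioner | Condition number of the normal equations |
|---|---|
| None | $a^2$ |
| Nearest Kronecker product to $L$ | $\ge(a-1)^2$ |
| Nearest Kronecker product to $\Phi$ | $\ge a^2-1$ |
| Decomposition $A_1=B_1=I$, $A_2=(a-1)\Pi$, $B_2=\Pi$ | $\ge1+(a-1)^2$ |
| Decomposition $A_1=B_1=I$, $A_2=B_2=\sqrt{a-1}\,\Pi$ | $a$ |

The nearest Kronecker product can therefore square the optimal condition number, and so can a poor decomposition. The decomposition of Theorem 2 loses at most the factor $\tau^2$.

**Example 3** In (1), take $m=n=1$, $A=1$ and $B=\delta-1$ with small $\delta>0$. Then $\operatorname{cond}[\Phi]=1$, but $\kappa_*=[1+(1-\delta)^2]/\delta^2$. When the terms in $X$ and $X^{\mathrm T}$ nearly cancel, Theorem 3 remains valid but need not improve on the conjugate gradient bound.

## V. Conclusions

For an injective matrix equation with $\tau$ terms, a suitable decomposition into subsystems gives matrix convergence factors with condition number at most $\tau^2\kappa_*$. Correcting the decomposition during the iteration yields, in exact arithmetic, an accelerated bound that depends only on $\tau$, $\kappa_*$ and the accuracy.

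The comparison class consists of single Kronecker products acting on the unknown. Two-sided preconditioners and sums of Kronecker products are not covered. We have not optimized the constants, analyzed rounding errors, or determined whether $\tau^2$ is sharp. Taking advantage of cancellation between the two sums in (2) remains open.
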